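\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{charact}[theorem]{Characterization}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{Least Favourable Alternatives for the Two-dimensional Kolmogorov-type Test Based on Fisz's Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milo\v sevi\'c and Obradovi\'c test exponentiality by measuring the dependence between $\min(X,Y)$ and $|X-Y|$ in the supremum norm. We ask which continuous distributions are the hardest for this test. Over all continuous distributions at Kolmogorov distance at least $\eps$ from the two-parameter exponential family, the infimum of the dependence is $\eps^2/2+O(\eps^{5/2})$ as $\eps\to0$. It is asymptotically attained by slightly smoothed geometric distributions whose first atom is multiplied by $\cos^2(\pi/8)$ or $\sin^2(\pi/8)$. Conversely, every asymptotically extremal sequence concentrates near a lattice and has one of these two shapes at its left end. No density or moments are assumed. As consequences we obtain the exact asymptotics of the worst-case Bahadur slope and the exact threshold, on the scale $n^{-1/4}$, for uniform consistency at a fixed level.
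\end{abstract}

\section{Introduction}

Characterizations of distributions are a rich source of goodness-of-fit tests; see the survey \cite{survey}. Most of these tests use an equality in distribution or a functional equation. Milo\v sevi\'c and Obradovi\'c \cite{MO} built a Kolmogorov-type test of exponentiality on an independence property, namely Fisz's theorem \cite{fisz} on the minimum and the range of two observations. They found local Bahadur efficiencies of $0.38$ and $0.20$ against the Makeham and Weibull alternatives.

For such tests it is customary to look also for the \emph{most} favourable alternatives (see \cite[Chapter 6]{nikitinBook}). Here we ask the opposite question. Among the continuous distributions at a given distance from exponentiality, which make the minimum and the range closest to independent?

There is a reason to expect an unusual answer for this test. Ferguson \cite{ferguson} and Crawford \cite{crawford} showed that geometric distributions share the independence property. The continuity assumption excludes them, but it does not exclude continuous distributions that imitate them. We show that the worst alternatives are necessarily such imitations, and that their first atom must be reduced by one of two specific factors.

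The closest earlier results concern the stability of other characterizations of the exponential law. Hoang Huu Nhu \cite{hoang} showed that if the conditional lack of memory property holds up to $\eps$, then the distribution is within $2\sqrt\eps$ of an exponential one. This line was continued in \cite{azlarov}, \cite{yanush} and \cite{AV}. For the dependence measure of \cite{MO} we know of no earlier stability estimate. The one proved here has the best leading constant and comes with a description of the extremal sequences.

Section 2 contains the stability theorem. In Section 3 we construct least favourable alternatives and prove that their shape is forced. The consequences for the Bahadur slope and the power are given in Section 4.

\section{The Characterization and its Stability}

Let $X$ and $Y$ be independent with a common continuous distribution function $F$ on $\mathbb R$. Put
\[
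S=1-F,\qquad M=\min(X,Y),\qquad D=|X-Y|,\qquad G(t)=P\{D>t\}.
\]
Let $\ex$ be the family of distributions with $S(x)=\min(1,e^{-\lambda(x-\mu)})$, $\lambda>0$, $\mu\in\mathbb R$. The following result is due to Fisz \cite{fisz} for absolutely continuous $F$; see \cite{crawford} for the general case.

\begin{charact}
The statistics $M$ and $D$ are independent if and only if $F\in\ex$.
\end{charact}

The test of \cite{MO} estimates $\Delta(F)=\sup_{s\in\mathbb R,\,t\ge0}|\delta(s,t)|$, where
\[
\delta(s,t)=P\{M\le s,\,D\le t\}-P\{M\le s\}P\{D\le t\}.
\]
This quantity is invariant under shifts as well as changes of scale. We therefore compare it with the distance to the two-parameter family,
\[
d(F)=\inf_{E\in\ex}\ \sup_x|F(x)-E(x)|.
\]
Throughout, $C$ and the constants implied by $O(\cdot)$ are absolute.

\begin{theorem}\label{main}
For every continuous distribution function $F$,
\begin{equation}\label{stab}
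d(F)\le\sqrt{2\Delta(F)}+C\Delta(F)^{3/4}.
\end{equation}
The leading constant is the best possible. More precisely,
\begin{equation}\label{modulus}
\inf\{\Delta(F):\ F\text{ continuous},\ d(F)\ge\eps\}=\frac{\eps^2}{2}+O(\eps^{5/2}),\qquad\eps\to0.
\end{equation}
\end{theorem}

In this section we prove \eqref{stab}, which gives the lower bound in \eqref{modulus}. The upper bound is proved in Section 3.1. The examples there are non-negative, so \eqref{modulus} also holds within the class of non-negative distributions considered in \cite{MO}.

Passing to complementary events, we have
\begin{equation}\label{repr}
\delta(s,t)=2\int_s^\infty R(x,t)\,dF(x),\qquad R(x,t)=S(x+t)-G(t)S(x).
\end{equation}
Thus $\delta$ is an integrated defect of lack of memory. The first lemma removes the integral by the argument behind Landau's inequality for derivatives.

\begin{lemma}\label{point}
Let $t\ge0$ and $\eta\ge0$ satisfy $2\sup_s|\delta(s,t)|\le\eta^2$. Then for every $x$
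\[
R(x,t)\ge-\eta\sqrt{G(t)},
\]
and for $0<r\le F(x)$
\[
R(x,t)\le\frac12\Big(\frac{\eta^2}{r}+G(t)r\Big).
\]
In particular, $|R(x,t)|\le\eta$ if $F(x)\ge\eta>0$.
\end{lemma}

\noindent\textbf{Proof.} By \eqref{repr}, $|2\int_IR(y,t)\,dF(y)|\le\eta^2$ for every interval $I$. Write $R=R(x,t)$ and $G=G(t)$. For $y\le x$ we have $R(y,t)\ge R-G\,(F(x)-F(y))$. Integration over an interval of mass $r$ ending at $x$ gives $2Rr-Gr^2\le\eta^2$, which is the upper bound. An interval starting at $x$ gives in the same way $2Rr+Gr^2\ge-\eta^2$ for $0<r\le S(x)$. If $R<0$ we may take $r=-R/G$, and we obtain $R^2\le\eta^2G$. \hfill$\Box$

\medskip
The next lemma is a variant of the stability results for lack of memory in \cite{hoang,azlarov,AV}.

\begin{lemma}\label{memory}
Let $H$ be continuous and non-increasing on $[0,\infty)$, with $H(0)=1$ and $H(\infty)=0$. Suppose that $F(0)\le\eps$ and $|S(x+t)-H(t)S(x)|\le\eps$ for all $x,t\ge0$. Then $|S(x)-e^{-\lambda x}|\le14\eps$ on $[0,\infty)$ for some $\lambda>0$.
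\end{lemma}

\noindent\textbf{Proof.} Rescale so that $H(1)=1/2$. Put $b=\int_0^1H$ and $\lambda=1/(2b)$; both lie in $[1/2,1]$. The function $A(x)=\int_x^{x+1}S$ satisfies $|A-bS|\le\eps$ and $|A'+S/2|\le\eps$. Hence $|A'+\lambda A|\le2\eps$, and $|A(x)-A(0)e^{-\lambda x}|\le4\eps$. Since $|A(0)-b|\le2\eps$, we get $b|S(x)-e^{-\lambda x}|\le7\eps$. \hfill$\Box$

\medskip
From now on $\eta=\sqrt{2\Delta(F)}$. The two lemmas already give $d(F)\le14\eta$, also when $\eta=0$ (use an arbitrarily small positive number in its place). So we may assume that $\eta$ is positive and smaller than a suitable absolute constant. Put
\[
w(x)=S(x)-e^{-x},\qquad g(t)=G(t)-e^{-t}.
\]
Then $dF=e^{-x}dx-dw$ and
\begin{equation}\label{Rw}
R(x,t)=w(x+t)-G(t)w(x)-e^{-x}g(t).
\end{equation}
The sharp constant comes from the fact that the integrals of $w$ and $g$ are much smaller than the functions themselves.

\begin{lemma}\label{norm}
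After a change of location and scale, $|w|\le C\eta$ on $[-\eta,\infty)$ and $|g|\le C\eta$ on $[0,\infty)$. Moreover,
\[
\Big|\int_Iw\Big|\le Ce^{2x}\eta^2,\qquad\Big|\int_Jg\Big|\le C\eta^2
\]
for all intervals $I\subset[-\eta,x]$ and $J\subset[0,\infty)$ of length at most one.
\end{lemma}

\noindent\textbf{Proof.} First shift so that $F(0)=\eta$. By Lemmas \ref{point} and \ref{memory} we can rescale so that $w=O(\eta)$ on $[0,\infty)$. Then $g=O(\eta)$, because $|R(0,t)|\le\eta$.

Let $I,J\subset[0,\infty)$ be intervals of length at most one. By \eqref{Rw},
\[
\int_JR(x,t)\,dt=v(x)-w(x)\int_JG,\qquad v(x)=\int_J\big(w(x+t)-e^{-x}g(t)\big)dt,
\]
and both $v$ and $v'$ are $O(\eta)$. Integration by parts gives $\int_Iv\,dw=O(\eta^2)$. Since $w$ is continuous, $\int_Iw\,dw$ is an increment of $w^2/2$ and is also $O(\eta^2)$. We may therefore replace $dF$ by $e^{-x}dx$ in the bound supplied by \eqref{repr}:
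\begin{equation}\label{rect}
\int_I\int_JR(x,t)e^{-x}\,dt\,dx=O(\eta^2).
\end{equation}
This holds for all subintervals. By integration by parts it remains true with a fixed smooth factor in $x$ when $I=[0,1]$, or in $t$ when $J=[0,1]$.

Let $\rho(x)=x(1-x)$ and $y(t)=\int_0^1\rho(x)S(x+t)\,dx$, so that $y'(t)=-\int_0^1\rho'(x)S(x+t)\,dx$. The factors $e^x\rho(x)$ and $-e^x\rho'(x)$ give
\[
\int_J\big(y-y(0)G\big)=O(\eta^2),\qquad\int_J\big(y'-y'(0)G\big)=O(\eta^2).
\]
Put $\lambda=-y'(0)/y(0)=1+O(\eta)$. Then $\int_J(y'+\lambda y)=O(\eta^2)$ for every $J$. Splitting $[0,t]$ into unit intervals and using the second mean value theorem, we find that uniformly in $t\ge0$
\[
y(t)-y(0)e^{-\lambda t}=\int_0^te^{-\lambda(t-u)}(y'+\lambda y)(u)\,du=O(\eta^2).
\]
Consequently $\int_J(G(t)-e^{-\lambda t})\,dt=O(\eta^2)$. Next we use the factor $\rho(t)$ in \eqref{rect}. Since $\int_0^1\rho(t)R(x,t)\,dt=y(x)-S(x)\int_0^1\rho G$, we get
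\[
\int_I\big(S(x)-be^{-\lambda x}\big)e^{-x}dx=O(\eta^2),\qquad b=y(0)\Big/\int_0^1\rho G=1+O(\eta).
\]
The weight $e^{-x}$ can be removed at the cost of a factor $e^{\sup I}$. The change of variable $x\mapsto\lambda x-\log b$ now gives the assertion to the right of the old origin. That point moves by $O(\eta)$, and $S\ge1-\eta$ to its left, so the bounds extend down to $-\eta$. \hfill$\Box$

\medskip
We call $F$ \emph{normalized} if the conclusion of Lemma \ref{norm} holds. For such $F$ put $\ell=\sqrt\eta$, and define $\eta_*\in[0,\eta]$ by
\[
\eta_*^2=2\sup\{|\delta(s,t)|:\ s\in\mathbb R,\ 0\le t\le\ell\}.
\]

\begin{lemma}\label{sharp}
If $F$ is normalized, then for $x\ge0$
\begin{align}
|w(x)|&\le\eta_*+Ce^{2x}\eta^{3/2},\label{near}\\
|w(x)|&\le\eta e^{-x/2}+C\eta^{3/2}.\label{far}
\end{align}
\end{lemma}

\noindent\textbf{Proof.} By \eqref{Rw} and Lemma \ref{norm},
\begin{equation}\label{avg}
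\frac1\ell\int_0^\ell R(x,t)\,dt=-w(x)+O(e^{2x}\eta^{3/2}),\qquad x\ge-\eta.
\end{equation}
We apply Lemma \ref{point} with $\eta_*$. Its lower bound gives \eqref{near} when $w(x)\ge0$. Otherwise let $r=-w(x)>0$. For $x\ge0$ we have $r\le F(x)$, so the upper bound gives $r\le\frac12(\eta_*^2/r+r)+Ce^{2x}\eta^{3/2}$. This again implies \eqref{near}.

For $x\le2\ell$, \eqref{far} follows from \eqref{near}. Let $x>2\ell$ and $y\in[\ell,2\ell]$. Then $G(x-y)=e^{-x}+O(\ell)$ and $e^{-y}=1+O(\ell)$, so \eqref{Rw} and Lemma \ref{norm} give
\[
\frac1\ell\int_\ell^{2\ell}R(y,x-y)\,dy=w(x)+O(\eta^{3/2}).
\]
Here $F(y)\ge\ell/2$. Lemma \ref{point} with $r=\min\big(\eta/\sqrt{G(x-y)},\,\ell/2\big)$ yields
\[
|R(y,x-y)|\le\eta\sqrt{G(x-y)}+2\eta^{3/2}.
\]
Finally, $\sqrt{G(x-y)}\le e^{-(x-y)/2}+\sqrt{C\eta}\le e^{-x/2}+C\ell$. \hfill$\Box$

\medskip
Since $F(0)=-w(0)$, we have $d(F)\le\sup_{x\ge0}|w(x)|$. Thus \eqref{far} proves \eqref{stab}.

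\section{The Least Favourable Alternatives}

We call a sequence $(F_\nu)$ of continuous distribution functions \emph{least favourable} if $0<d(F_\nu)\to0$ and $\Delta(F_\nu)\sim d(F_\nu)^2/2$.

\subsection{Two Extremal Families}

Let $a$ be a root of $a(1-a)=1/8$, that is, $a=\cos^2(\pi/8)$ or $a=\sin^2(\pi/8)$. For $0<p\le1/4$ and $q=1-p$ let
\[
P\{N=0\}=ap,\qquad P\{N=k\}=(1-ap)pq^{k-1},\quad k\ge1.
\]
Denote by $F_{a,p}$ the distribution function of $N+pU$, where $U$ is uniform on $[0,1]$ and independent of $N$.

For a smoothed geometric law, $\delta$ oscillates between about $0$ and $p^2/4$. The reduction of the first atom centres this oscillation at zero.

\begin{theorem}\label{example}
For small $p$,
\[
d(F_{a,p})\ge\frac p2-Cp^2,\qquad\Delta(F_{a,p})\le\frac{p^2}8+Cp^3.
\]
\end{theorem}

\noindent\textbf{Proof.} The masses that $F_{a,p}$ gives to $(-\infty,1/p]$ and $(2/p,\infty)$ are bounded away from zero. So any $E\in\ex$ within distance $p$ of $F_{a,p}$ has rate $O(p)$ and gives mass $O(p^2)$ to $[1,1+p]$. As $F_{a,p}$ gives this interval mass $p(1-ap)$, the first bound follows.

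For the second, write $t=j+p\theta$ with an integer $j\ge0$ and $|p\theta|\le1/2$. For $r\in[0,1]$ put
\[
\phi(r)=\min\big(1,\max(r+\theta,0)\big),\qquad\psi(r)=\phi(r)-r,
\]
and let $\bar\phi,\bar\psi$ be their means over $[0,1]$. Let $S_k=P\{N\ge k\}$, $a_0=a$ and $a_k=1$ for $k\ge1$. At $x=k+pr$,
\[
S(x)=S_k(1-a_kpr),\qquad S(x+t)=S_{k+j}\big(1-a_{k+j}p\phi(r)\big),
\]
and $dF=a_kpS_k\,dr$. Define
\[
\widetilde R(x)=S(x+t)-q^j\,\frac{1-p\bar\phi}{1-p/2}\,S(x),\qquad\widetilde\delta(s)=2\int_s^\infty\widetilde R\,dF.
\]
Then $\delta(s,t)=\widetilde\delta(s)-S(s)^2\widetilde\delta(0)$. The integral of $\widetilde R\,dF$ over $[k,k+p]$ is exactly zero for each $k\ge1$. Up to $O(p^2)$,
\[
\widetilde R(k+pr)=pq^j\times\begin{cases}
S_k(\bar\psi-\psi(r)),&k\ge1,\\
\bar\psi-\psi(r)+(1-a)(1-r),&k=0,\ j\ge1,\\
\bar\psi-a\psi(r),&k=j=0.
\end{cases}
\]
Put $\kappa=1$ if $j\ge1$ and $\kappa=2\bar\psi$ if $j=0$. In the latter case $\theta\ge0$ and $\psi(r)=\min(\theta,1-r)$, so $\kappa\in[0,1]$. In both cases $\widetilde\delta(0)=\kappa p^2q^j/8+O(p^3)$. With $B(y)=2\int_0^y(\psi-\bar\psi)\,dr$ we obtain, up to $O(p^3)$ and for $y\in[0,1]$,
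\begin{equation}\label{three}
\delta(k+py,t)=p^2q^j\times\begin{cases}
S_k^2\,(B(y)-\kappa/8),&k\ge1,\\
aB(y)-(2y-y^2)/8,&k=0,\ j\ge1,\\
a^2B(y)-\kappa y/8,&k=j=0.
\end{cases}
\end{equation}

We claim that $0\le B(y)\le\kappa y(1-y)$. The first inequality holds because $\psi$ is non-increasing. For the second, consider $\psi(r)-\bar\psi-\kappa(1/2-r)$, which has mean zero. It equals $\phi(r)-\bar\phi$ if $j\ge1$, and $(1-r)\big(\min(\theta/(1-r),1)-\kappa\big)$ if $j=0$. In both cases it is first non-positive and then non-negative, so its integral over $[0,y]$ is non-positive.

Hence the three expressions after the brace in \eqref{three} are at least $-1/8$, and the first is at most $1/8$. Since $a^2=a-1/8$, the other two are at most
\[
\kappa\Big(a^2y(1-y)-\frac y8\Big)=\kappa\big((2a-1)ay-(ay)^2\big)\le\frac{(2a-1)^2}4=\frac18.
\]
As $\delta(\cdot,t)$ is constant on intervals without mass, the proof is complete. \hfill$\Box$

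\medskip
Taking $p=2\eps+C\eps^2$ with a large $C$ completes the proof of Theorem \ref{main}. By \eqref{stab}, both families $F_{a,p}$ are least favourable as $p\to0$.

\subsection{The Shape of Every Extremal Sequence}

\begin{theorem}\label{rigid}
Let $(F_\nu)$ be least favourable. Then there are $\mu_\nu\in\mathbb R$, $h_\nu>0$ and $a_\nu\in\{\sin^2(\pi/8),\cos^2(\pi/8)\}$ such that for every non-integer $\xi\in\mathbb R$
\begin{equation}\label{profile}
\frac{F_\nu(\mu_\nu+h_\nu\xi)}{2d(F_\nu)}-\max\big(a_\nu+\lfloor\xi\rfloor,0\big)\to0,
\end{equation}
and
\begin{equation}\label{lattice}
\Big|\int e^{2\pi ix/h_\nu}\,dF_\nu(x)\Big|\to1.
\end{equation}
\end{theorem}

By \eqref{profile}, the distribution begins with equally spaced narrow clusters whose masses are asymptotically in the ratio $a_\nu:1:1:\cdots$. By \eqref{lattice}, almost all of its mass lies within $o(h_\nu)$ of one lattice of span $h_\nu$.

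\medskip
\noindent\textbf{Proof.} We normalize $F_\nu$, drop the index, and put $h=2\eta$. Thus $h\sim2d(F)$ and $\Delta(F)=h^2/8$. By \eqref{Rw}, for $x,t\ge0$,
\begin{equation}\label{local}
R(x,t)=w(x+t)-w(x)-g(t)+O\big(\eta(x+t+\eta)\big).
\end{equation}

\step{Step 1. There are $x_\pm\ge0$ with $x_\pm\to0$ and $w(x_\pm)=\pm\eta+o(\eta)$.}

Fix $b\in(0,1/2)$. Suppose that $w\ge-(1-2b)\eta$ on $[0,\infty)$ along a subsequence, and compare $S$ with $S_1(x)=\min(1,e^{-x+b\eta})$. For $x\ge b\eta$ we have $S-S_1=w-b\eta e^{-x}+O(\eta^2)$. By \eqref{far} and the inequality $e^{-x/2}-be^{-x}\le1-b$, its modulus is at most $(1-b)\eta+o(\eta)$. For $x<b\eta$ the modulus is at most its value at $b\eta$. This contradicts $d(F)\sim\eta$.

Suppose next that $w\le(1-2b)\eta$ on $[0,\infty)$ along a subsequence, and take $S_1(x)=\min(1,e^{-x-b\eta})$. As before, $|S-S_1|\le(1-b)\eta+o(\eta)$ for $x\ge0$. For $x<0$ we have $S-S_1\le b\eta$. On $[-b\eta/2,0]$,
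\[
S_1-S\le F(0)-b\eta/2+o(\eta)\le(1-b/2)\eta+o(\eta).
\]
Further to the left, $S_1-S\le r:=F(-b\eta/2)$. At $x=-b\eta/2$ we have $-w(x)\ge r+b\eta/2$, so \eqref{avg} and Lemma \ref{point} give $r^2+b\eta r\le\eta^2+o(\eta^2)$. Thus $r\le(1-b/4)\eta+o(\eta)$, again a contradiction.

Hence the points $x_\pm$ exist, and \eqref{far} forces them to tend to zero.

\step{Step 2. A translate of most of the mass near zero lies on extremal points of $w$.}

Put $t_*=|x_+-x_-|$. If $x_+<x_-$, then $R(x_+,t_*)\ge-\eta$, and \eqref{local} gives $g(t_*)\le-\eta+o(\eta)$. If $x_-<x_+$, then Lemma \ref{point} with $r=-w(x_-)$ gives $R(x_-,t_*)\le\eta+o(\eta)$, so $g(t_*)\ge\eta-o(\eta)$. Thus $\varsigma g(t_*)\ge\eta-o(\eta)$ for a sign $\varsigma$.

Integrate \eqref{local} at $t=t_*$ against $dF$ over $I=[\ell,2\ell]$, whose mass is $\ell(1+o(1))$. The integrals of $R(x,t_*)$ and of $w(x)$ are $O(\eta^2)$, by \eqref{repr} and Lemma \ref{norm}. So the $F$-average of $\varsigma w(x+t_*)$ over $I$ is at least $\eta-o(\eta)$, while by \eqref{far} this function is at most $\eta+o(\eta)$. By Markov's inequality there is a set $A\subset I$ such that $I\setminus A$ has mass $o(\ell)$ and
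\[
w(x+t_*)=\varsigma\eta+o(\eta)\quad\text{uniformly in }x\in A.
\]

\step{Step 3. If two points of $A$ are at distance $u\le h$, then $u(h-u)=o(h^2)$ uniformly.}

Let $z$ and $z'=z+u$ be their translates by $t_*$. Let $V$ be an indefinite integral of $2w\,dF$ on $W=[z-4h,z+4h]$. By \eqref{repr} and \eqref{avg}, the oscillation of $V$ is at most $\eta^2+o(\eta^2)$.

If $\varsigma=1$, we have $w(x)\ge w(z)-(F(x)-F(z))$ for $x\ge z$. So $V$ rises by at least $\eta^2-o(\eta^2)$ over an interval of mass $\eta$ starting at $z$. If $\varsigma=-1$, then likewise $V$ falls by that amount over an interval of mass $\eta$ ending at $z$. By \eqref{far} these intervals have length at most $2h$. In both cases $V(z)$ is within $o(\eta^2)$ of $\min_WV$, and the same holds for $V(z')$. Therefore
\[
o(\eta^2)=V(z')-V(z)=2\int_z^{z'}w(x)e^{-x}dx+w(z)^2-w(z')^2,
\]
and so $\int_z^{z'}w=o(\eta^2)$. On the other hand $w(x)-x$ is non-increasing on $[0,\infty)$. Comparing with $z'$ if $\varsigma=1$, and with $z$ if $\varsigma=-1$, we get
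\[
\varsigma\int_z^{z'}w\ge\eta u-\frac{u^2}2-o(\eta^2)=\frac{u(h-u)}2-o(\eta^2).
\]

\step{Step 4. The distribution of small differences.}

For $z=z_\nu\ge0$ with $z\to0$, define
\[
\Lambda_z(\xi)=\frac{F(z+h\xi)-1+e^{-z}}h,\qquad\gamma(\tau)=\frac{1-G(h\tau)}h.
\]
Locally uniformly, $\Lambda_z(\xi)=\xi-w(z+h\xi)/h+o(1)$. These functions are monotone and locally bounded, so by Helly's theorem we can pass to right-continuous subsequential limits $\Lambda$. By \eqref{far}, $|\Lambda(\xi)-\xi|\le1/2$ for $\xi\ge0$, and for all $\xi$ if $z/h\to\infty$. Also
\begin{equation}\label{blow}
-R(z+h\xi,h\tau)/h=\Lambda_z(\xi+\tau)-\Lambda_z(\xi)-\gamma(\tau)S(z+h\xi).
\end{equation}
We call a function of the form $\lfloor\xi-c\rfloor+c+1/2$ a \emph{staircase}.

Let $L\to\infty$ slowly enough. Dividing $I$ into windows of length $2Lh$, we find one in which the complement of $A$ has mass $o(h)$. Take its centre as $z$. By Step 3, distinct points of increase of any limit $\Lambda$ are at distance at least one. Together with $|\Lambda(\xi)-\xi|\le1/2$, this forces $\Lambda$ to be a staircase.

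For non-integer $\tau>0$, the increment $\Lambda(\xi+\tau)-\Lambda(\xi)$ then takes each of the values $\lfloor\tau\rfloor$ and $\lfloor\tau\rfloor+1$ on an interval. The left side of \eqref{blow} has modulus at most $1/2$, by Lemma \ref{point}. Since this applies to every subsequence,
\begin{equation}\label{gamma}
\gamma(\tau)\to\lfloor\tau\rfloor+\tfrac12\quad\text{for every non-integer }\tau>0.
\end{equation}

\step{Step 5. For any $z\ge0$ with $z\to0$, every limit $\Lambda$ is a staircase on $[2,\infty)$.}

Use \eqref{blow}, \eqref{gamma} and Lemma \ref{point}, with $\tau$ tending to $1$ from below and from above. We obtain
\begin{equation}\label{period}
\Lambda(\xi+1)\le\Lambda(\xi)+1\quad\text{for all }\xi,
\end{equation}
with equality for $\xi\ge2$, because $F(x)\ge\eta$ for $x\ge2h$.

Let $Q(v)=\inf\{\xi:\Lambda(\xi)\ge v\}$. For $\Lambda(-\infty)<y<y'$ put
\[
\Psi_\tau(y,y')=2\int_y^{y'}\Big(\Lambda(Q(v)+\tau)-v-\lfloor\tau\rfloor-\frac12\Big)dv.
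\]
We exclude the countably many $\tau$ that are integers or differences of jump points of $\Lambda$. Then $Q(v)+\tau$ is a continuity point of $\Lambda$ for almost every $v$. Choose $s,s'$ corresponding to the values $y,y'$ of $\Lambda_z$, and substitute $v=\Lambda_z(\xi)$ in \eqref{repr}. By \eqref{blow} and dominated convergence,
\[
\Psi_\tau(y,y')=\lim\frac{\delta(s',h\tau)-\delta(s,h\tau)}{h^2}.
\]
Hence $|\Psi_\tau|\le1/4$. The integrand has period one for $v>\Lambda(2)$, so its integral over a period vanishes. Letting $\tau\downarrow0$, we find that the squares of the jumps of $\Lambda$ in one period sum to one. The total increase over a period is one, so it consists of a single jump. The bound $|\Lambda(\xi)-\xi|\le1/2$ now proves the claim.

\step{Step 6. The left end.}

Take $z=0$, so that $\Lambda\ge0$. If $\xi+\tau<0$, the definition of $\delta$ gives
\[
-h^2/8\le\delta(h\xi,h\tau)\le F(0)^2-F(h\xi)\,h\gamma(\tau).
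\]
Thus $\Lambda(-\infty)(\lfloor\tau\rfloor+1/2)\le3/8$ for all $\tau$, and $\Lambda(-\infty)=0$. The limit formula for $\Psi_\tau$ therefore extends to the lower endpoint $0$, which corresponds to $s=-\infty$. Since $\delta(-\infty,t)=0$, we have $|\Psi_\tau(0,y)|\le1/8$ for all $y>0$.

Let $y=\Lambda(3)$. The next jump of the staircase goes from $y$ to $y+1$, so $\Psi_\tau(y,y+1/2)=1/4$. This uses up the whole permitted range, and hence
\begin{equation}\label{pin}
\Psi_\tau(0,y)=-1/8\quad\text{for almost every }\tau>0.
\end{equation}
Subtracting the identities for $\tau+1$ and $\tau$ gives
\[
\int_0^y\big(\Lambda(Q(v)+\tau+1)-\Lambda(Q(v)+\tau)-1\big)\,dv=0.
\]
The integrand is non-positive by \eqref{period}. By Fubini's theorem and right-continuity, equality holds in \eqref{period} for all $\xi>\xi_0:=\inf\{\xi:\Lambda(\xi)>0\}$. As $\Lambda\ge0$, the point $\xi_0$ is finite. So $\Lambda$ vanishes to the left of $\xi_0$, agrees with a staircase on $[\xi_0,\infty)$, and $a:=\Lambda(\xi_0)>0$.

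The argument for \eqref{pin} now applies to $y=a$ and gives
\[
2a\big(\Lambda(\xi_0+\tau)-\lfloor\tau\rfloor-\tfrac12\big)-a^2=-\tfrac18
\]
for almost every $\tau>0$. Hence $\Lambda(\xi_0+\tau)=a+\lfloor\tau\rfloor$, $a(1-a)=1/8$ and $\xi_0=a-1/2$. The sequence $\Lambda_0$ has at most these two limit points. This proves \eqref{profile} for any choice of $h_\nu\sim h$.

\step{Step 7. The clusters near zero lie on one lattice.}

Fix a small $\eps>0$. There is $T\in(0,\eps)$ such that for all large $\nu$, with $m=\lfloor T/h\rfloor$, we can find points $x_{-1}<x_0<\dots<x_{3m}$ satisfying $3h\le x_{-1}\le6h$, $|x_{k+1}-x_k-h|\le\eps h$ and
\begin{equation}\label{saw}
|w(x)-(x-x_k-h/2)|\le\eps h\quad\text{on }[x_k+\eps h,\ x_{k+1}-\eps h].
\end{equation}
Indeed, for small $T$ and large $\nu$, each function $\xi-w(z+h\xi)/h$ with $z\in[0,4T]$ is as close as we wish to a staircase on $[3,10]$, away from its jumps. Otherwise some sequence $z\to0$ would contradict Step 5. Matching the jumps in overlapping windows gives the points $x_k$.

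By \eqref{local} and Lemma \ref{point}, $|w(x+t)-w(x)-g(t)|\le h/2+C\eps h$ whenever $2h\le x\le x+t\le x_{3m}$. We apply this at $x=x_j\pm\eps h$, where $w(x)=\mp h/2+O(\eps h)$. It follows that
\[
w(x_j+t)=g(t)+O(\eps h),
\]
provided $x_j+t<x_{3m}$ is at distance at least $2\eps h$ from all the points $x_l$.

Given $0\le j,k\le m$, choose $t=x_k-x_0+\theta h$ with $\theta\in\{1/3,2/3\}$ so that this condition holds for both $x_0$ and $x_j$. Then $w(x_j+t)=w(x_0+t)+O(\eps h)$. By \eqref{saw}, $x_j+x_k-x_0=x_l+O(\eps h)$ for some $l$, and induction on $k$ shows that $l=j+k$.

As in Hyers' theorem \cite{hyers}, this approximate additivity implies approximate linearity. Here it suffices to use the identity
\[
\sum_{j=0}^{m-1}(x_{j+k}-x_j)=\sum_{j=0}^{k-1}(x_{j+m}-x_j).
\]
It gives $x_k=x_0+kh'+O(\eps h)$ for $0\le k\le m$, where $h'=(x_m-x_0)/m=h(1+O(\eps))$. Each interval in \eqref{saw} has mass $O(\eps h)$, since $dF=e^{-x}dx-dw$. So with $\omega=2\pi/h'$ and $\nu$ large,
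\begin{equation}\label{coh}
\Big|\int_0^{T/2}e^{i\omega x}dF(x)\Big|\ge(1-C\eps)(1-e^{-T/2}).
\end{equation}

\step{Step 8. The lattice extends to the whole distribution.}

Since $F$ converges weakly to the standard exponential law, every subsequence has a further one along which $e^{i\omega x}dF(x)$ converges weakly to a measure $b(x)e^{-x}dx$ on $[0,\infty)$ with $|b|\le1$. For $\chi\in C_c^1(0,\infty)$, integration by parts gives
\[
E\big(I\{M>s\}\chi(D)e^{i\omega D}\big)-P\{M>s\}\,E\big(\chi(D)e^{i\omega D}\big)=\int_0^\infty\big(\chi(t)e^{i\omega t}\big)'\,\delta(s,t)\,dt.
\]
The right side tends to zero because $\omega\Delta(F)=O(\eta)$. The first expectation tends to
\[
2\int_s^\infty\int_0^\infty\overline{b(x)}\,b(x+t)\,e^{-2x-t}\chi(t)\,dt\,dx,\qquad s\ge0.
\]
As $s$ and $\chi$ are arbitrary, for almost all $x,t>0$
\[
\overline{b(x)}\,b(x+t)=\Gamma(t):=2\int_0^\infty\overline{b(y)}\,b(y+t)e^{-2y}dy.
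\]
By continuity of translations in $L^1_{\rm loc}$, the function $\Gamma$ is continuous and the identity holds for every $t\ge0$ and almost every $x$. Taking $t=0$ shows that $|b|$ is constant, and $|b|\ge1-C\eps$ by \eqref{coh}. Then $b(x+t)=b(x)\Gamma(t)/\Gamma(0)$, so $\Gamma/\Gamma(0)$ is a continuous multiplicative function of modulus one. Hence $b(x)=b_0e^{i\beta x}$ for some real $\beta$, and
\[
\Big|\int e^{i(\omega-\beta)x}dF(x)\Big|\to|b_0|\ge1-C\eps.
\]
It follows that the supremum of $|\int e^{iux}dF(x)|$ over $|uh/(2\pi)-1|\le C\eps$ has lower limit at least $1-C\eps$. Letting $\eps\to0$ slowly, we obtain \eqref{lattice} with some $h_\nu\sim h$. \hfill$\Box$

\section{Bahadur slope and power in the worst case}

Let $X_1,\dots,X_n$ be a sample from $F$ with empirical distribution function $\widehat F_n$, and let $P_n$ denote the proportion among its $\binom n2$ pairs. The statistic of \cite{MO} is $K_n^{\ex}=\sup_{s,t}|\delta_n(s,t)|$, where
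\[
\delta_n(s,t)=P_n\{M\le s,\,D\le t\}-P_n\{M\le s\}P_n\{D\le t\}.
\]
Each of the three events is a planar set whose sections are intervals. So each proportion differs from the corresponding probability by at most $4\|\widehat F_n-F\|_\infty+1/n$, and
\begin{equation}\label{lip}
|K_n^{\ex}-\Delta(F)|\le12\|\widehat F_n-F\|_\infty+3/n.
\end{equation}
In particular $K_n^{\ex}\to\Delta(F)$ almost surely.

\subsection{The Smallest Slope}

The Bahadur exact slope $c(F)$ is the limit of $-2n^{-1}\log L_n$, where $L_n$ is the attained level. We use the lower limit if the limit does not exist. Suppose that under the null hypothesis
\[
n^{-1}\log P\{K_n^{\ex}\ge u\}\to-f(u),
\]
with $f$ continuous near $\Delta(F)$. Then $c(F)=2f(\Delta(F))$; see \cite{bahadur,nikitinBook}.

By \cite[Theorem 2.2 and Lemma 4.1]{MO}, which extend \cite{nikitinLD}, such an $f$ exists and is continuous for small $u>0$, and $f(u)\sim u^2/(2\sigma^2)$ as $u\to0$. Here $\sigma^2$ is the largest asymptotic null variance of $\sqrt n\,\delta_n(s,t)$. The variance formula in \cite[Section 3.3]{MO} gives\footnote{We evaluate that formula directly. The numbers $0.0223$ and $0.715$ printed in the arXiv version of \cite{MO} do not agree with it.}
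\[
\sigma^2=\frac43\max_{1\le x\le y}\frac{(x-1)^2(y^2+y-x-1)}{x^5y^3}\approx0.0195.
\]

\begin{theorem}\label{slope}
As $\eps\to0$,
\[
\inf\{c(F):\ F\text{ continuous},\ d(F)\ge\eps\}\sim\frac{\eps^4}{4\sigma^2}\approx12.8\,\eps^4.
\]
\end{theorem}

\noindent\textbf{Proof.} The attained level is a non-increasing function of the statistic. Hence $c(F)\ge2f(u)$ for every small $u<\Delta(F)$, and \eqref{modulus} gives the lower bound. The distributions of Theorem \ref{example} give the upper bound. \hfill$\Box$

\medskip
This separates the two types of characterization used in \cite{MO}. For positive observations, the functional equation statistic $K_n^{\mathcal P}$ of that paper, applied to $e^{X_1},\dots,e^{X_n}$, converges to $\sup_{x,t\ge0}|S(x+t)-S(x)S(t)|$. By Lemma \ref{memory} this is at least $d(F)/14$. The large deviation function of $K_n^{\mathcal P}$ is $2u^2(1+o(1))$ by \cite[Lemma 4.1]{MO}. So its slope is at least $(1+o(1))\eps^2/49$ whenever $d(F)\ge\eps$, compared with the order $\eps^4$ for the independence test.

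\subsection{The Threshold of Uniform Consistency}

Consider the test that rejects when $\sqrt nK_n^{\ex}>k_n$, where $k_n\to k\in(0,\infty)$, as is the case at a fixed significance level. Its guaranteed power at distance $\theta n^{-1/4}$ is
\[
\beta_n(\theta)=\inf\big\{P_F\{\sqrt nK_n^{\ex}>k_n\}:\ F\text{ continuous},\ d(F)\ge\theta n^{-1/4}\big\}.
\]

\begin{theorem}\label{power}
If $\theta>\sqrt{2k}$, then $\beta_n(\theta)\to1$. If $0<\theta<\sqrt{2k}$, then $\limsup_n\beta_n(\theta)<1$.
\end{theorem}

The threshold is finite because nearby alternatives produce the required dependence already at small $t$, where the sampling error is negligible.

\medskip
\noindent\textbf{Proof.} A $U$-statistic of degree two has variance at most $2/n$ times that of its kernel \cite{hoeffding}. Applying this to the three proportions in $\delta_n$, we get for fixed $s,t$
\begin{equation}\label{noise}
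\sqrt n\,E|\delta_n(s,t)-\delta(s,t)|\le3\sqrt{2(1-G(t))}.
\end{equation}
Let $\theta>\sqrt{2k}$, and take any continuous $F_n$ with $d(F_n)\ge\theta n^{-1/4}$. Along a subsequence with $\sqrt n\Delta(F_n)\to\infty$, the power tends to one by \eqref{lip}. So assume that $n^{1/4}\eta$ is bounded, and normalize $F_n$.

Choose a fixed $Z$ with $\eta e^{-Z/2}\le\theta n^{-1/4}/2$. Using \eqref{far} for $x>Z$ and \eqref{near} for $x\le Z$, we get $\eta_*\ge(\theta-o(1))n^{-1/4}$. Hence there are $s_n$ and $t_n\le\ell$ with
\[
\sqrt n\,|\delta(s_n,t_n)|\ge\theta^2/2-o(1).
\]
Since $1-G(t_n)\le\ell+C\eta\to0$, the right side of \eqref{noise} tends to zero at this point. As $\theta^2/2>k$, the power tends to one.

Now let $\theta<\theta'<\sqrt{2k}$, and take $F=F_{a,p}$ with $p=2\theta'n^{-1/4}$. By Theorem \ref{example}, $d(F)\ge\theta n^{-1/4}$ for large $n$, and $\sqrt n\Delta(F)\le\theta'^2/2+o(1)$. By \eqref{lip}, for large $n$ the test accepts whenever
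\[
\sqrt n\,\|\widehat F_n-F\|_\infty\le(k-\theta'^2/2)/13.
\]
The probability of this event does not depend on $F$, and it has a positive limit by Kolmogorov's theorem. \hfill$\Box$

\section{Conclusion}

For continuous distributions at a small Kolmogorov distance $\eps$ from the two-parameter exponential family, the dependence between the minimum and the range can be as small as $(1+o(1))\eps^2/2$ and no smaller. Every sequence attaining this bound is asymptotically a lattice law and begins like a geometric law with its first atom multiplied by $\cos^2(\pi/8)$ or $\sin^2(\pi/8)$. The discrete solutions of the characterization thus govern the worst-case slope and the consistency threshold of the test, although they lie outside its model.

We have not determined the best order of the remainder in \eqref{modulus}, nor the power at the boundary value $\theta=\sqrt{2k}$.

\begin{thebibliography}{99}

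\bibitem{azlarov} T.~A. Azlarov, Stability of characterizing properties of the exponential distribution (in Russian), \emph{Liet. Mat. Rink.} 12(2) (1972), 5--9.

\bibitem{AV} T.~A. Azlarov, N.~A. Volodin, \emph{Characterization Problems Associated with the Exponential Distribution}, Springer, New York, 1986.

\bibitem{bahadur} R.~R. Bahadur, \emph{Some Limit Theorems in Statistics}, SIAM, Philadelphia, 1971.

\bibitem{crawford} G.~B. Crawford, Characterization of geometric and exponential distributions, \emph{Ann. Math. Statist.} 37 (1966), 1790--1795.

\bibitem{ferguson} T.~S. Ferguson, A characterization of the geometric distribution, \emph{Amer. Math. Monthly} 72 (1965), 256--260.

\bibitem{fisz} M. Fisz, Characterization of some probability distributions, \emph{Skand. Aktuarietidskr.} 41 (1958), 65--67.

\bibitem{hoang} Hoang Huu Nhu, The estimation of the stability of the characterization of the exponential distribution (in Russian), \emph{Liet. Mat. Rink.} 8(1) (1968), 175--177.

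\bibitem{hoeffding} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{hyers} D.~H. Hyers, On the stability of the linear functional equation, \emph{Proc. Natl. Acad. Sci. USA} 27 (1941), 222--224.

\bibitem{MO} B. Milo\v sevi\'c, M. Obradovi\'c, Two-dimensional Kolmogorov-type goodness-of-fit tests based on characterisations and their asymptotic efficiencies, \emph{J. Nonparametr. Stat.} 28 (2016), 413--427. Numbering follows arXiv:1505.07415.

\bibitem{nikitinBook} Ya.~Yu. Nikitin, \emph{Asymptotic Efficiency of Nonparametric Tests}, Cambridge University Press, 1995.

\bibitem{nikitinLD} Ya.~Yu. Nikitin, Large deviations of $U$-empirical Kolmogorov--Smirnov tests and their efficiency, \emph{J. Nonparametr. Stat.} 22 (2010), 649--668.

\bibitem{survey} Ya.~Yu. Nikitin, Tests based on characterizations, and their efficiencies: a survey, \emph{Acta Comment. Univ. Tartu. Math.} 21 (2017), 3--24; arXiv:1707.01522.

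\bibitem{yanush} O.~L. Yanushkevichiene, Estimation of the stability of one characterization of the exponential law, \emph{Theory Probab. Appl.} 29 (1985), 281--292.

\end{thebibliography}
\end{document}
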